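\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\DeclareMathOperator{\dg}{dg}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand\ba{\mathbf{a}} \newcommand\be{\mathbf{e}}
\newcommand\bff{\mathbf{f}} \newcommand\bh{\mathbf{h}}
\newcommand\bs{\mathbf{s}} \newcommand\bv{\mathbf{v}}
\newcommand\bw{\mathbf{w}} \newcommand\bx{\mathbf{x}}
\newcommand\bA{\mathbf{A}} \newcommand\bJ{\mathbf{J}}
\newcommand\bY{\mathbf{Y}} \newcommand\bPhi{\boldsymbol{\Phi}}
\newcommand\mcA{\mathcal{A}} \newcommand\mcC{\mathcal{C}}
\newcommand\mcD{\mathcal{D}} \newcommand\mcE{\mathcal{E}}
\newcommand\mcF{\mathcal{F}} \newcommand\mcG{\mathcal{G}}
\newcommand\mcH{\mathcal{H}} \newcommand\mcK{\mathcal{K}}
\newcommand\mcL{\mathcal{L}} \newcommand\mcM{\mathcal{M}}
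\newcommand\mcN{\mathcal{N}} \newcommand\mcO{\mathcal{O}}
\newcommand\mcR{\mathcal{R}} \newcommand\mcS{\mathcal{S}}
\newcommand\mcT{\mathcal{T}} \newcommand\mcU{\mathcal{U}}
\newcommand\mcV{\mathcal{V}} \newcommand\mcW{\mathcal{W}}
\newcommand\mcX{\mathcal{X}} \newcommand\mcZ{\mathcal{Z}}

\begin{document}
\title{Grid Probing by Switching for Learning Loads:\\
The Exact Number of Configurations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distribution utilities meter few lines, but they can move load between feeders by operating switches. This work asks how many configurations a grid must visit before its meters reveal every load, with an error gain that stays bounded at light loading. The answer is found for every grid graph and every placement of flow meters. It equals $\lceil\rho\rceil$, where $\rho$ is the largest ratio of the size of a non-metered region to the size of its interface. Radial configurations attain this number for all line impedances and can be found in polynomial time. Meshed operation cannot lower it. If each load drifts with $d$ unknown coefficients, the answer becomes $\lceil d\rho\rceil$ for almost all sampling times. The switching effort is also determined: whenever $N$ loads can be learned from $M$ meters, $N-M$ branch exchanges are necessary and sufficient. A meshed grid with generic impedances can minimize the numbers of configurations and of switched lines together. For radial operation, deciding whether both minima can be met is NP-complete.
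\end{abstract}

\section{Introduction}
Optimizing a distribution grid requires its loads, and most of them are not reported in real time. Utilities do see the flows at feeder heads and at some reclosers. They also control sectionalizing and tie switches, which have long been used to reduce losses and balance feeders~\cite{BW}. Each switching action changes which loads a meter adds up.

Bhela, Kekatos, and Veeramachaneni proposed learning loads by perturbing the grid through smart inverters. They gave a criterion for two snapshots of a radial feeder~\cite{BKV17}, and sufficient matching conditions for $T$ snapshots of any grid~\cite{P1}. The latter concern the sparsity pattern of a Jacobian matrix, and require each non-metered bus to neighbor a metered one. Inverter probing has an intrinsic limitation. At no load, all snapshots have the same sensitivity to loads, so what the later snapshots add is of second order. This is consistent with the condition numbers of $10^6$ to $10^9$ reported in~\cite{P2}.

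Switching changes the sensitivities at first order. Its possible use for probing is mentioned, without analysis, in~\cite[Remark~4]{P1}. We ask: \emph{how many configurations, and how many switching operations, does it take to learn all loads?} The closest work we know is in Internet tomography, where routes are changed to make traffic matrices identifiable. There, snapshots are selected heuristically~\cite{Nucci}, and time-varying traffic is handled by a basis expansion~\cite{Soule}. In power systems, the on/off events of customer loads have been used to fit load models from feeder-head data~\cite{Shah}. Multi-stage moving target defense varies reactances to expose data attacks on a fully metered grid. Devices on a spanning tree achieve the best possible detection, and the stages are chosen greedily~\cite{MMTD}. We are not aware of an exact count of configurations for learning loads.

This work makes three contributions. After Section~\ref{sec:model} poses the \emph{switching-to-learn} (S2L) task, Section~\ref{sec:const} gives a min--max formula for the number of configurations, an algorithm attaining it, and a guarantee under the AC equations. Section~\ref{sec:drift} extends the formula to loads that vary during probing. Section~\ref{sec:effort} finds the least switching effort and studies when it is compatible with the fewest configurations.

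The analysis goes beyond that of~\cite{P1} in four respects: \emph{i)} the conditions are necessary as well as sufficient; \emph{ii)} they concern the actual rank of the Jacobian; \emph{iii)} loads may lie at any distance from the meters; and \emph{iv)} loads need not be stationary. The main tool is matroid intersection~\cite{Edmonds}, whose use for single-snapshot observability~\cite{Quintana} and circuit solvability~\cite{Recski} is classical. Applying it to copies of a ground set follows the usual proof of the matroid union theorem~\cite{Schrijver}.

As to \emph{notation}, boldface letters are vectors and matrices, and calligraphic letters are sets. Vector $\be_n$ is the $n$-th canonical vector, $\otimes$ is the Kronecker product, and $\dg(\bx)$ is the diagonal matrix built from $\bx$. Conjugation $(\cdot)^*$ and the division of vectors act entrywise. Dimensions are over $\mathbb{C}$, and the nullity of a matrix is the dimension of its kernel.

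\section{Probing by Switching}\label{sec:model}
Let $\mcG=(\mcN^+,\mcL)$ be a connected graph with buses $\mcN^+:=\{0\}\cup\mcN$, where $\mcN:=\{1,\ldots,N\}$. Bus $0$ is the substation and has unit voltage. The set $\mcL$ holds all lines, including normally open ties. Line $\ell=(m,n)$ has the incidence vector $\ba_\ell:=\be_m-\be_n\in\mathbb{R}^N$, with $\be_0:=\mathbf{0}$. The \emph{conjugate} of its series admittance is $y_\ell$, with $\operatorname{Re}y_\ell>0$. There are no shunts.

For $\mcX\subseteq\mcL$, let $\bA_\mcX$ have the columns $\{\ba_\ell\}_{\ell\in\mcX}$, and let $\mcW(\mcX)$ be their span. Its dimension $r(\mcX)$ is the size of a largest forest in $\mcX$. The lines are divided into two nonempty sets:
\begin{itemize}
\item The set $\mcM$ of $M$ metered lines, which report their complex power flow.
\item The set $\mcO$ of non-metered lines.
\end{itemize}
We take $\mcM$ to be a forest. Otherwise, one can keep a maximal forest of $\mcM$ and leave the other metered lines open, which changes none of the ranks in our bounds.

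A \emph{configuration} is a set $\mcC\subseteq\mcL$ of closed lines connecting all buses. It is \emph{radial} if it is a spanning tree. The matrix $\bY_\mcC:=\sum_{\ell\in\mcC}y_\ell\ba_\ell\ba_\ell^\top$ is invertible, since its real part is positive definite. Let $\bv$ be the voltages on $\mcN$, and set $\bw:=\bv^*-\mathbf{1}$. The injections and the flow on a closed line $\ell=(m,n)$ are
\begin{equation}\label{eq:PF}
\bs=\dg(\bv)\bY_\mcC\bw,\qquad f_\ell=v_m y_\ell\ba_\ell^\top\bw.
\end{equation}
Near the no-load state $(\bs,\bv)=(\mathbf{0},\mathbf{1})$, the readings are real-analytic functions of $\bs$. Their Jacobian at that state is the matrix $\bJ_\mcC$ with rows $y_\ell\ba_\ell^\top\bY_\mcC^{-1}$ for $\ell\in\mcM\cap\mcC$.

If $\mcC$ is radial, these are rows of $\bA_\mcC^{-1}$. They have entries in $\{0,\pm1\}$ and add up the injections downstream of each meter. In particular,
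\begin{equation}\label{eq:ker}
\ker\bJ_\mcC=\mcW(\mcC\cap\mcO)\quad\text{for radial }\mcC.
\end{equation}

\begin{definition}[Switching-to-learn task]\label{def:S2L}
A schedule assigns a configuration $\mcC_t$ to each slot $t\in\mcT:=\{1,\ldots,T\}$. The S2L task is to find a constant $\bs$ from the readings $\bff(\bs)$ of all slots. The schedule is successful if the matrix $\bJ$ that stacks $\bJ_{\mcC_1},\ldots,\bJ_{\mcC_T}$ has full column rank.
\end{definition}

Success is equivalent to $\bff$ having a Lipschitz inverse near $\bs=\mathbf{0}$. An unsuccessful schedule may still carry information in its second-order terms, but the error gain of any estimator using them is unbounded as the loads decrease. Counting equations gives the necessary condition $T\geq N/M$, which can be far from sufficient.

\begin{remark}\label{re:switch}
Except in Theorem~\ref{th:mesh}, every line can be switched. In radial operation, a non-metered line without a switch always contributes to \eqref{eq:ker}, so only the total load at its two ends is visible. Such lines can be contracted. A bus then stands for a load block between switches.
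\end{remark}

\begin{remark}\label{re:inverter}
An inverter recording the voltage phasor at bus $m$, as in~\cite{P1}, reveals $\ba_\ell^\top\bw$ for a fictitious line $\ell=(m,0)$. Once such lines are added to $\mcM$, our lower bounds on $T$ cover these data; see Lemma~\ref{le:neck}. Our schedules keep all metered lines closed. They therefore apply to a fictitious line only if its inverter can energize an island.
\end{remark}

\section{Identifiability of S2L with Constant Loads}\label{sec:const}
By \eqref{eq:ker}, a radial schedule succeeds when $T$ subspaces spanned by forests intersect trivially. The forests will be selected using the following result.

\begin{lemma}[\cite{Edmonds}, {\cite[Ch.~41]{Schrijver}}]\label{le:edmonds}
Let two matroids on a finite set $\mcE$ have rank functions $r_1$ and $r_2$. The largest size of a set independent in both is
\[\min_{\mcZ\subseteq\mcE}~r_1(\mcE\setminus\mcZ)+r_2(\mcZ).\]
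Such a set can be found in polynomial time given independence tests.
\end{lemma}

\begin{definition}[Probing ratio]
For $\mcX\subseteq\mcL$, let $\lambda(\mcX):=r(\mcX)+r(\mcL\setminus\mcX)-N$. The probing ratio is
\[\rho:=\max_{\emptyset\neq\mcX\subseteq\mcO}~\frac{r(\mcX)}{\lambda(\mcX)}\in[1,\infty].\]
\end{definition}

Here $r(\mcX)$ counts the independent ways of shifting load within the region $\mcX$. The connectivity function $\lambda(\mcX)$ of matroid theory measures the interface of this region with the rest of the grid.

\begin{theorem}\label{th:main}
For any line admittances, the least nullity of $\bJ$ over all schedules with $T$ slots, radial or meshed, is
\begin{equation}\label{eq:minmax}
\max_{\mcX\subseteq\mcO}~r(\mcX)-T\lambda(\mcX).
\end{equation}
It is attained by a radial schedule that does not depend on the admittances and can be found in polynomial time. Hence, a successful schedule exists if and only if $T\geq\rho$.
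\end{theorem}

All proofs are in the appendix. The lower bound comes from a bottleneck that no configuration avoids.

\begin{lemma}\label{le:neck}
For any configuration $\mcC$ and any $\mcX\subseteq\mcO$, the matrix $\bA_\mcM^\top\bY_\mcC^{-1}$, and hence $\bJ_\mcC$, has rank at most $\lambda(\mcX)$ on $\mcW(\mcX)$.
\end{lemma}

The bound is attained by Algorithm~\ref{alg:main}. Its input $\mcR\subseteq\mathbb{C}^{NT}$ is the space of possible load sequences, which here is $\{\mathbf{1}\otimes\bs\}$. The first independence requirement keeps each slot radial. The second prevents a load sequence from being invisible in all slots. Lemma~\ref{le:edmonds} alone allows obstructions that use a different region in each slot. The proof shows that one region, common to all slots, is always a worst obstruction.

\begin{algorithm}[t]
\caption{Design of a Switching Schedule}\label{alg:main}
\begin{algorithmic}[1]
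\STATE Attach the vector $\be_t\otimes\ba_\ell$ to each pair $(\ell,t)\in\mcO\times\mcT$.
\STATE Find a largest set of pairs whose vectors are linearly independent modulo $\bigoplus_{t}\mcW(\mcM)$, and also modulo $\mcR$.
\STATE For each $t$, extend $\mcM$ and the lines paired with $t$ to a spanning tree $\mcC_t$.
\RETURN $\mcC_1,\ldots,\mcC_T$.
\end{algorithmic}
\end{algorithm}

The ratio is easiest to read under \emph{head metering}, where $\mcM$ consists of the lines at bus $0$. Call a nonempty $\mcS\subseteq\mcN$ connected if it induces a connected subgraph. Let $\partial\mcS$ be the buses of $\mcS$ having a neighbor in $\mcN^+\setminus\mcS$.

\begin{corollary}\label{co:cut}
Under head metering,
\[\rho=\max_{\mcS\text{ connected},~|\mcS|\geq2}~\frac{|\mcS|-1}{|\partial\mcS|-1}.\]
\end{corollary}

This resembles Nash-Williams' formula for arboricity~\cite{NW}. As an example, take an even number $M$ of feeders, each a path of $n$ buses. If their far ends are tied in pairs, every $\mcS$ above has $|\partial\mcS|=2$, so $\rho=2n-1$. Suppose instead that all far ends are tied to one extra bus. A set holding that bus and meeting $j$ feeders has at most $jn+1$ buses. Its boundary has $j+1$ buses if $j<M$, and $M$ buses if $j=M$. Thus $\rho=nM/(M-1)$, and for large $M$ this layout nearly halves the probing time. Four such feeders with three buses each reveal all $13$ loads in four slots.

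We next return to the nonlinear equations \eqref{eq:PF}. For a radial schedule, let $\zeta$ be the largest sum of $|y_\ell|^{-1}$ along a path from bus $0$ in any $\mcC_t$. Define also $\gamma:=\min_{\bx\neq\mathbf{0}}\|\bJ\bx\|_\infty/\|\bx\|_1\leq1$.

\begin{theorem}\label{th:AC}
Let a radial schedule be successful.

i) If $\zeta\|\bs\|_1\leq\gamma/24$, each slot has exactly one power flow solution with $\|\bv-\mathbf{1}\|_\infty\leq1/4$. Any two such injection vectors satisfy
\[\|\bff(\bs)-\bff(\bs')\|_\infty\geq\tfrac{\gamma}{2}\|\bs-\bs'\|_1.\]

ii) On any connected open set of injections that contains $\mathbf{0}$ and to which these solutions extend analytically, the Jacobian of $\bff$ has full column rank almost everywhere.

Conversely, if $T<\rho$, every schedule admits an $\bx\neq\mathbf{0}$ with $\bff(\epsilon\bx)=O(\epsilon^2)$ as $\epsilon\to0$.
\end{theorem}

Part i) gives uniqueness at light loading, and part ii) gives local identifiability at almost all heavier loadings. Neither uses voltage angles.

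\section{Identifiability of S2L with Drifting Loads}\label{sec:drift}
Switches are slower than inverters, so loads may change during a schedule. Let the injections in slot $t$ be
\[\bs_t=\bPhi(\tau_t)\bx\]
for an unknown $\bx\in\mathbb{C}^P$. The known matrix $\bPhi$ is a real-analytic function on a connected open set $\Omega\subseteq\mathbb{R}^k$. The observed variable $\tau_t\in\Omega$ may include time, temperature, or irradiance. Matrix $\bJ$ now stacks the blocks $\bJ_{\mcC_t}\bPhi(\tau_t)$, and success again means full column rank. The schedule may depend on $(\tau_1,\ldots,\tau_T)$. Define
\[\nu(\mcX):=\dim\{\bx:\bPhi(\tau_t)\bx\in\mcW(\mcX)\text{ for all }t\in\mcT\}.\]

\begin{theorem}\label{th:drift}
For almost all $(\tau_1,\ldots,\tau_T)\in\Omega^T$ and any line admittances, the least nullity of $\bJ$ over all schedules is
\begin{equation}\label{eq:drift}
\max_{\mcX\subseteq\mcO}~\nu(\mcX)-T\lambda(\mcX).
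\end{equation}
Algorithm~\ref{alg:main} attains it with $\mcR:=\{(\bPhi(\tau_t)\bx)_{t\in\mcT}:\bx\in\mathbb{C}^P\}$.
\end{theorem}

\begin{corollary}\label{co:drift}
Let each unknown load be an arbitrary combination of the same $d$ linearly independent analytic functions of $\tau$. The following hold for almost all $(\tau_1,\ldots,\tau_T)$.

i) If all loads are unknown, a successful schedule exists if and only if $T\geq d\rho$.

ii) Under head metering, suppose only the loads in a nonempty $\mcU\subseteq\mcN$ are unknown. A successful schedule exists if and only if $T\geq d$ and every connected $\mcS$ satisfies
\begin{equation}\label{eq:cut}
d\,(|\mcS\cap\mcU|-1)\leq T(|\partial\mcS|-1).
\end{equation}
\end{corollary}

Thus $\rho$ is the exact number of configurations per load coefficient, and rounding occurs only once. For $\rho=9/4$ and cubic drift, nine slots suffice, whereas four repetitions of a constant-load schedule would take twelve.

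Voltage-dependent (ZIP) loads are covered too. If the substation voltage in slot $t$ is $\tau_t$, all buses have this voltage at no load, and $\bJ_{\mcC_t}$ is unchanged. The functions $(1,\tau,\tau^2)$ then give $\lceil3\rho\rceil$ slots. The poor conditioning of this basis over a narrow voltage band~\cite[Sec.~V]{P1} remains.

\section{Minimum-Effort Switching}\label{sec:effort}
Consider constant loads again. Algorithm~\ref{alg:main} may operate many switches between slots. The \emph{effort} of a radial schedule is $\sum_{t<T}|\mcC_{t+1}\setminus\mcC_t|$. It counts branch exchanges, each of which closes one line and opens another.

\begin{theorem}\label{th:sweep}
Every successful radial schedule has effort at least $N-M$. If $\rho<\infty$, some successful radial schedule consists of $N-M$ exchanges made one at a time, and has $\gamma\geq1/(4N^2)$.
\end{theorem}

In this schedule, each linearized line flow is a signed sum of meter readings. For two feeders, the idea is to pass between the two independent spanning trees of Itai and Rodeh~\cite{IR}. The general case rests on a simple certificate.

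\begin{lemma}\label{le:chain}
Let the forests $\mcF_1,\ldots,\mcF_T$ have no line common to all of them, and let every $\mcF_t\cup\mcF_{t+1}$ be a forest. Then $\bigcap_t\mcW(\mcF_t)=\{\mathbf{0}\}$.
\end{lemma}

Theorem~\ref{th:sweep} spends $N-M+1$ slots. Can time and switching be minimized together? They can if the grid may run meshed. In that case, the task can also be solved for any placement of switches.

\begin{theorem}\label{th:mesh}
Suppose only the lines in $\mcK\subseteq\mcO$ can be opened. For almost all admittances, the least nullity of $\bJ$ over all schedules with $T$ slots is
\begin{equation}\label{eq:mesh}
\delta:=\max_{\mcX\subseteq\mcO}~N-r(\mcM\cup(\mcK\setminus\mcX))-(T-1)\lambda(\mcX).
\end{equation}
It is attained by $\mcC_1=\mcL$ and $\mcC_t=\mcL\setminus\mcD_t$ for $t\geq2$, where the sets $\mcD_t\subseteq\mcK$ are disjoint and have total size $N-M-\delta$.
\end{theorem}

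Taking $\mcX=\emptyset$ shows that success requires $|\mcK|\geq N-M$. For $\mcK=\mcO$, \eqref{eq:mesh} reduces to \eqref{eq:minmax}. Hence $\lceil\rho\rceil$ slots suffice while exactly $N-M$ lines are opened, each for a single slot. Radial operation behaves differently.

\begin{theorem}\label{th:NP}
It is NP-complete to decide whether a grid has a successful radial schedule with three slots and effort $N-M$. This holds even for head-metered grids with $\rho\geq3$.
\end{theorem}

\section{Conclusions}
The number of configurations needed to learn loads stably is set by one ratio of the grid graph. Radial configurations attain it without knowledge of impedances, and load drift multiplies the ratio by the number of coefficients per load. The least effort is one branch exchange per load in excess of the number of meters. Both minima are compatible in generic meshed grids, while their compatibility in radial operation is hard to decide. Two matters are left open. Voltage and thermal limits have not been imposed on the configurations. Also, a polynomial bound on the error gain $1/\gamma$ has been shown only for the schedule of Theorem~\ref{th:sweep}, and not for schedules with $\lceil\rho\rceil$ slots.

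\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{le:neck}]
The vectors $\bw$ with $\ba_\ell^\top\bw=0$ for all $\ell\notin\mcX$ form a space of dimension $N-r(\mcL\setminus\mcX)=r(\mcX)-\lambda(\mcX)$. For each of them, $\bY_\mcC\bw\in\mcW(\mcX)$ and $\bA_\mcM^\top\bw=\mathbf{0}$. Since $\bY_\mcC$ is invertible, the kernel of $\bA_\mcM^\top\bY_\mcC^{-1}$ meets $\mcW(\mcX)$ in codimension at most $\lambda(\mcX)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorems~\ref{th:main} and~\ref{th:drift}]
Theorem~\ref{th:main} is the case $\bPhi=\mathbf{I}$, where $\nu=r$ and the independence tests are rank computations on integer matrices. Let $\delta$ be the value of \eqref{eq:drift}. By Lemma~\ref{le:neck}, each slot imposes at most $\lambda(\mcX)$ independent conditions on the space defining $\nu(\mcX)$. Thus every schedule has nullity at least $\delta$.

For the converse, write a subset of $\mcE:=\mcO\times\mcT$ as $\mcZ=(\mcX_1,\ldots,\mcX_T)$, and extend $\nu$ by
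\[\nu(\mcZ):=\dim\{\bx:\bPhi(\tau_t)\bx\in\mcW(\mcX_t)\text{ for all }t\}.\]
Set $\nu_0:=\nu(\emptyset)$. The space $\mcR\cap\bigoplus_t\mcW(\mcX_t)$ has dimension $\nu(\mcZ)-\nu_0$. The two matroids of Algorithm~\ref{alg:main} therefore have ranks
\begin{align*}
r_1(\mcZ)&=\textstyle\sum_t\,[r(\mcX_t\cup\mcM)-M],\\
r_2(\mcZ)&=\textstyle\sum_t r(\mcX_t)-\nu(\mcZ)+\nu_0.
\end{align*}
The function $g(\mcZ):=r_1(\mcE\setminus\mcZ)+r_2(\mcZ)$ is submodular and equals
\begin{equation}\label{eq:g}
g(\mcZ)=T(N-M)+\nu_0-\nu(\mcZ)+\textstyle\sum_t\lambda(\mcX_t).
\end{equation}

For fixed $\mcZ$, the number $\nu(\mcZ)$ is the nullity of a matrix that is analytic on the connected set $\Omega^T$. It thus equals its minimum over $\Omega^T$ outside a null set. Choose $(\tau_1,\ldots,\tau_T)$ outside these finitely many null sets. Permuting the sets $\mcX_t$ does not change the minimum, because the $\tau_t$ can be permuted with them. Hence $g$ is invariant under permutations of the slots.

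By submodularity, the union of two minimizers of $g$ is a minimizer. So is the union of all minimizers. This union is invariant under permutations, and so has the form $(\mcX,\ldots,\mcX)$. By \eqref{eq:g},
\[\min g=T(N-M)+\nu_0-\delta.\]
By Lemma~\ref{le:edmonds}, Step~2 finds a set $\mcZ$ of this size. From $r_2(\mcZ)=|\mcZ|\geq\sum_t r(\mcX_t)$, it follows that $\nu(\mcZ)=\nu_0$. Step~3 enlarges $\mcZ$ to $T(N-M)$ pairs, so it adds $\delta-\nu_0$ of them. Each added pair raises $\nu$ by at most one. By \eqref{eq:ker}, the final value of $\nu$ is the nullity of $\bJ$, which is therefore at most $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollaries~\ref{co:cut} and~\ref{co:drift}]
If $T<d$, then $\nu(\emptyset)>0$ and no schedule succeeds. Let $T\geq d$. For almost all samples, the $T\times d$ matrix of function values has rank $d$. Then
\[\nu(\mcX)=d\,\dim(\mcW(\mcX)\cap\mathbb{C}^\mcU),\]
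where $\mathbb{C}^\mcU$ holds the vectors supported on $\mcU$. For $\mcU=\mcN$, this is $d\,r(\mcX)$. Since $\rho\geq1$, part i) follows.

For ii), let $\mcX$ be the lines inside a connected $\mcS$. Then $r(\mcX)=|\mcS|-1$ and $\nu(\mcX)\geq d(|\mcS\cap\mcU|-1)$. Deleting $\mcX$ isolates every bus of $\mcS\setminus\partial\mcS$, so $\lambda(\mcX)\leq|\partial\mcS|-1$. Thus \eqref{eq:cut} is necessary.

Assume now \eqref{eq:cut}, and take any $\mcX\subseteq\mcO$. Suppose a component of $(\mcN^+,\mcL\setminus\mcX)$ misses bus $0$ and has $j\geq2$ buses. Its lines are non-metered. Moving them to $\mcX$ lowers $r(\mcL\setminus\mcX)$ by $j-1$ and raises $r(\mcX)$ by at most $j-1$. So $\nu-T\lambda$ does not decrease. We may thus assume that the $N-r(\mcL\setminus\mcX)$ components missing bus $0$ are single buses. Let $\mcS_i$ be the components of $(\mcN,\mcX)$. Each of those single buses lies in some $\mcS_i\setminus\partial\mcS_i$, which gives
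\[\lambda(\mcX)\geq\textstyle\sum_i(|\partial\mcS_i|-1).\]
Every term is nonnegative because $\mcG$ is connected. The space $\mcW(\mcX)$ consists of the vectors summing to zero on each $\mcS_i$. Hence
\[\nu(\mcX)=d\textstyle\sum_i\max\{|\mcS_i\cap\mcU|-1,0\}\leq T\lambda(\mcX),\]
and Theorem~\ref{th:drift} gives a successful schedule.

Corollary~\ref{co:cut} follows by comparing i) and ii) for $\mcU=\mcN$ and all ratios $T/d\geq1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:AC}]
Fix a slot with tree $\mcC$, and set $\epsilon:=\gamma/24<1/8$. We use a standard contraction argument; cf.~\cite{BZ}. Each entry of $\bY_\mcC^{-1}$ is a sum of $y_\ell^{-1}$ along a path from bus $0$, so its modulus is at most $\zeta$. Equation \eqref{eq:PF} reads
\[\bv=\mathbf{1}+[\bY_\mcC^{-1}(\bs/\bv)]^*.\]
On the ball $\|\bv-\mathbf{1}\|_\infty\leq1/4$, the right side stays within $4\epsilon/3$ of $\mathbf{1}$ and has Lipschitz constant at most $16\epsilon/9$. The ball thus holds exactly one solution.

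Let $\Delta:=\|\bs-\bs'\|_1$. The same equation gives
\[\|\bv-\bv'\|_\infty\leq\tfrac43\zeta\Delta+\tfrac{16}{9}\epsilon\|\bv-\bv'\|_\infty,\]
so $\|\bv-\bv'\|_\infty\leq2\zeta\Delta$. For a meter at bus $m$ with row $(J_{\ell n})_n$ in $\bJ_\mcC$,
\[f_\ell-(\bJ_\mcC\bs)_\ell=\textstyle\sum_n J_{\ell n}s_n(v_m/v_n-1).\]
Here $|J_{\ell n}|\leq1$ and $|v_m/v_n-1|\leq4\epsilon$, while $|v_m/v_n-v_m'/v_n'|\leq4\|\bv-\bv'\|_\infty$. Between $\bs$ and $\bs'$, the sum therefore changes by at most
\[4\epsilon\Delta+8\zeta\Delta\|\bs'\|_1\leq12\epsilon\Delta=\gamma\Delta/2.\]
Since $\|\bJ(\bs-\bs')\|_\infty\geq\gamma\Delta$, part i) follows.

For ii), some maximal minor of the real Jacobian of $\bff$ is nonzero at $\mathbf{0}$. Being analytic, it is nonzero almost everywhere. For the converse, Theorem~\ref{th:main} provides a nonzero $\bx\in\ker\bJ$, and Taylor's theorem applies.
\end{IEEEproof}

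\begin{IEEEproof}[Proof of Lemma~\ref{le:chain}]
A vector in the intersection has an expansion in $\{\ba_\ell\}_{\ell\in\mcF_t}$ for each $t$. Consecutive expansions coincide, since the vectors of $\mcF_t\cup\mcF_{t+1}$ are independent. The common expansion is supported on $\bigcap_t\mcF_t=\emptyset$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:sweep}]
Let $\mcF_t:=\mcC_t\cap\mcO$. By \eqref{eq:ker}, success forces $\bigcap_t\mcF_t=\emptyset$. Each line of $\mcF_t$ is thus switched on before slot $t$ or switched off after it. A transition opens as many lines as it closes, so
\begin{equation}\label{eq:effort}
\text{effort}\geq|\mcF_t|\geq N-M\quad\text{for all }t.
\end{equation}

For the construction, define a \emph{sweep} of a bus set $\mcV$ as a sequence of trees spanning $\mcV$ such that:
\begin{itemize}
\item each tree contains all metered lines inside $\mcV$;
\item consecutive trees differ by one exchange, whose loop contains a metered line;
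\item no non-metered line lies in all trees; and
\item there are as many exchanges as there are non-metered lines in one tree.
\end{itemize}
The non-metered parts of these trees satisfy Lemma~\ref{le:chain}. A sweep of $\mcN^+$ is thus successful and has effort $N-M$.

If $\rho<\infty$, every block (biconnected component) of $\mcG$ has a metered line, because a block has $\lambda=0$. Blocks can be swept one after another, so consider a single block. Call the components of its metered forest, isolated buses included, \emph{clusters}. We grow a union $\mcV$ of clusters that has a sweep, starting from a cluster with at least one line.

If $\mcV$ is not the whole block, biconnectivity gives a path with distinct ends $m,n\in\mcV$ and a nonempty interior outside $\mcV$. Choose one with the fewest non-metered lines, and call these lines $\ell_0,\ldots,\ell_j$. Between its first and last visits to a cluster outside $\mcV$, the path uses only lines of that cluster, or it could be rerouted to use fewer non-metered lines. It therefore visits exactly $j\geq1$ new clusters. Add them and the lines $\ell_1,\ldots,\ell_j$ to every tree of the sweep.

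By Lemma~\ref{le:chain}, some tree of the old sweep has $\be_m-\be_n$ outside the span of its non-metered lines. Its path from $m$ to $n$ thus contains a metered line. At that tree, insert $j$ exchanges, the $i$-th closing $\ell_{i-1}$ and opening $\ell_i$. The loop of each contains that metered line. Then resume the old exchanges with $\ell_j$ open. This is a sweep of the enlarged set, which completes the induction.

To bound $\gamma$, consider the linearized flows $\bA_{\mcC_t}^{-1}\bx$, extended by zeros on open lines. An exchange changes them by a circulation around its loop. The size of this circulation is the change at a meter on the loop, which is at most $2\|\bJ\bx\|_\infty$. Every line of $\mcC_1$ is metered or is open in some slot. Its flow in slot $1$ is therefore at most $2N\|\bJ\bx\|_\infty$ in modulus. Summing over both ends of the $N$ lines gives $\|\bx\|_1\leq4N^2\|\bJ\bx\|_\infty$.
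\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:mesh}]
Take any schedule and any $\mcX\subseteq\mcO$, and write $\bY_t:=\bY_{\mcC_t}$. Let $\bw$ satisfy $\ba_\ell^\top\bw=0$ on $\mcM\cup(\mcK\setminus\mcX)$, and put $\bs:=\bY_1\bw$. Then
\[\bJ_{\mcC_t}\bs=\bJ_{\mcC_t}(\bY_1-\bY_t)\bw,\quad(\bY_1-\bY_t)\bw\in\mcW(\mcX).\]
Slot $1$ imposes no condition on $\bw$, and each other slot imposes at most $\lambda(\mcX)$ by Lemma~\ref{le:neck}. So the nullity is at least $\delta$.

For the converse, let $\bY:=\bY_\mcL$ and $\bh_\ell:=\bA_\mcM^\top\bY^{-1}\ba_\ell$. Let $\kappa(\mcX)$ be the rank of $\{\bh_\ell\}_{\ell\in\mcX}$. We claim that for almost all admittances,
\begin{equation}\label{eq:link}
\kappa(\mcX)\geq\mu:=\min_{\mcX\subseteq\mcX'\subseteq\mcO}\lambda(\mcX').
\end{equation}
This is a form of Tutte's linking theorem~\cite{Tutte}. Apply Lemma~\ref{le:edmonds} to $\{\ba_\ell\}_{\ell\in\mcO\setminus\mcX}$, taken modulo $\mcW(\mcM)$ and modulo $\mcW(\mcX)$. It gives a common independent set of size $N-M-r(\mcX)+\mu$. Extend this set to $\mcF\subseteq\mcO$ so that $\mcF\cup\mcM$ is a spanning tree. Then $r(\mcX\cup\mcF)\geq N-M+\mu$. If $y_\ell$ is one on this tree and zero elsewhere, $\bA_\mcM^\top\bY^{-1}$ has kernel $\mcW(\mcF)$, and so $\kappa(\mcX)\geq\mu$. The $\bh_\ell$ are rational in the admittances, which proves the claim.

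If $T\geq2$, apply Lemma~\ref{le:edmonds} on $\mcK\times\{2,\ldots,T\}$. The first matroid represents $(\ell,t)$ by $\ba_\ell$ modulo $\mcW(\mcM)$, and the second by $\be_t\otimes\bh_\ell$. For $\mcZ=(\mcX_2,\ldots,\mcX_T)$ and $\mcX:=\bigcap_t\mcX_t$, the expression to be minimized is at least
\[r(\mcM\cup(\mcK\setminus\mcX))-M+(T-1)\kappa(\mcX).\]
Passing to the minimizer $\mcX'$ of \eqref{eq:link} shows that this is at least $N-M-\delta$. We obtain disjoint sets $\mcD_t\subseteq\mcK$ of total size $N-M-\delta$. Their union with $\mcM$ is a forest, and each family $\{\bh_\ell\}_{\ell\in\mcD_t}$ is independent. If $T=1$, then $\delta=N-M$ and no sets are needed.

Opening $\mcD_t$ leaves the grid connected. Otherwise, the indicator $\bw$ of an island would satisfy
\[\textstyle\sum_{\ell\in\mcD_t}y_\ell(\ba_\ell^\top\bw)\bh_\ell=\bA_\mcM^\top\bw=\mathbf{0},\]
which is a nontrivial dependence.

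Finally, let $\bs\in\ker\bJ$ and $\bw_t:=\bY_t^{-1}\bs$, so that $\bA_\mcM^\top\bw_t=\mathbf{0}$ for all $t$. For $t\geq2$,
\[\bY(\bw_t-\bw_1)=\textstyle\sum_{\ell\in\mcD_t}y_\ell(\ba_\ell^\top\bw_t)\ba_\ell.\]
Multiplying by $\bA_\mcM^\top\bY^{-1}$ shows that all coefficients on the right vanish. Hence $\bw_t=\bw_1$, and $\ba_\ell^\top\bw_1=0$ on $\mcM\cup\bigcup_t\mcD_t$. This forest has $N-\delta$ lines, so the nullity is at most $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:NP}]
A schedule can be checked by a rank computation, so the problem is in NP. Consider a simple bipartite graph with sides $\mcA$ and $\mcH$ of sizes $2q$ and $3q$. A \emph{factor} is a partition of its vertices into $q$ paths $(h,a,h',a',h'')$ with $a,a'\in\mcA$.

\emph{Deciding whether a factor exists is NP-hard.} Take an instance of three-dimensional matching~\cite{GJ} with $q$ triples $(x,y,z)$ and $p$ elements per coordinate, each element lying in some triple. Put the triples in $\mcH$. Put each $x$ and $y$ in $\mcA$, adjacent to its triples and to a private leaf in $\mcH$. For each $z$ lying in $n_z$ triples, add $n_z-1$ paths $(b,c,b',c')$ with $b,b'\in\mcA$ and $c,c'\in\mcH$, and join each such $b$ to all triples containing $z$. There are $q-p$ added paths, so the sides have sizes $2q$ and $3q$.

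In a factor, every vertex of $\mcA$ has two neighbors on its path, and leaves are ends. Each added path must therefore be completed by a triple containing its $z$. This leaves one triple per $z$. The remaining paths have the form (leaf, $x$, triple, $y$, leaf), so these $p$ triples form a matching. Conversely, a matching yields a factor in the same way.

\emph{The grid.} Join bus $0$ to each vertex of $\mcH$ by a metered line, and call the bipartite edges \emph{ties}. Arrange $\mcA$ in a row. Join consecutive vertices of the row by a \emph{link}, that is, a path with three lines and two new buses. Then $N=9q-2$ and $M=3q$. Corollary~\ref{co:cut} with $\mcS=\mcN$ gives $\rho\geq3$. As before, write $\mcF_t:=\mcC_t\cap\mcO$.

\emph{From a factor to a schedule.} Keep all metered lines closed. For each path of the factor, feed $a$ from $h',h,h$ and feed $a'$ from $h'',h'',h'$ in slots $1,2,3$. In slot $t$, open the $t$-th line of each link. Both $\mcF_1\cup\mcF_2$ and $\mcF_2\cup\mcF_3$ consist of all links and one tie per vertex of $\mcH$, so they are forests. No line lies in all three $\mcF_t$. The schedule succeeds by Lemma~\ref{le:chain}, and its effort is $2(3q-1)=N-M$.

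\emph{From a schedule to a factor.} Take a successful three-slot radial schedule with effort $N-M$. By \eqref{eq:effort}, $|\mcF_t|=N-M$, so all metered lines stay closed. We have $\mcF_1\cap\mcF_2\cap\mcF_3=\emptyset$ and $|\mcF_2\setminus\mcF_1|+|\mcF_2\setminus\mcF_3|=|\mcF_2|$. Thus every line of $\mcF_2$ lies in exactly one of $\mcF_1$ and $\mcF_3$, and
\[\mcW(\mcF_2)=\mcW(\mcF_1\cap\mcF_2)\oplus\mcW(\mcF_3\cap\mcF_2).\]
The spaces $\mcW(\mcF_t)\cap\mcW(\mcF_2)$ for $t=1,3$ contain these summands and, by success, intersect trivially. They therefore equal the summands. Counting dimensions, $\mcF_1\cup\mcF_2$ and $\mcF_2\cup\mcF_3$ are forests.

Each line belongs to as many of these two unions as of the three sets $\mcF_t$. Each $\mcF_t$ needs two lines of every link to reach its inner buses, giving at least six memberships per link. The unions allow at most six. So both unions contain all links, and each $\mcF_t$ has exactly two lines of each link. It follows that each $a\in\mcA$ has exactly one closed tie per slot, and that each union has at most one tie at any $h\in\mcH$.

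Let $\beta(a)$ feed $a$ in slot $2$. In exactly one of slots $1$ and $3$, bus $a$ is fed by a different vertex $\alpha(a)$. This splits $\mcA$ into $\mcA_1$ and $\mcA_3$. By the previous paragraph, $\beta$ is injective, and $\alpha$ maps each of $\mcA_1$ and $\mcA_3$ injectively into the $q$ vertices outside $\beta(\mcA)$. Since $|\mcA|=2q$, each such vertex equals $\alpha(a)=\alpha(a')$ for one $a\in\mcA_1$ and one $a'\in\mcA_3$. The paths $(\beta(a),a,\alpha(a),a',\beta(a'))$ form a factor.
\end{IEEEproof}

\end{document}
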